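# Best-Prior Rates for Misspecified Convex Models: From Information Complexity to Barycentric Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the excess risk of $\eta$-generalized Bayes can be made by the best prior when the model may be misspecified. We answer this, up to one logarithmic factor, for every compact convex model of densities bounded away from zero and infinity. The rate solves Le Cam's equation with metric entropy replaced by *barycentric entropy*. This is the log-size of the smallest subset of the model onto which every member can be randomly rounded with variance $r$ and bias (not squared bias) $r$. One prior attains the upper bound at all sample sizes. The lower bound holds for all priors, even if tuned to the sample size, and extends to the posterior predictive density. It follows that the information complexity bound of Grünwald and Mehta, optimized over priors, is sharp up to a logarithm. For mixtures of a parametric family, misspecification costs at most logarithmic factors. For monotone densities in dimension $d\ge2$, the best prior has risk of exact order $n^{-2/(2d+1)}$, whereas maximum likelihood achieves $\tilde O(n^{-1/d})$.

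**Keywords:** generalized Bayes, misspecification, information complexity, lower bounds, shape constraints.

## 1. Introduction

For a correct model, one geometric quantity describes what can be learned. The minimax risk $r$ balances $nr$ against the metric entropy at radius $\sqrt r$ (Yang and Barron, 1999), and a prior spread over nets attains this rate (Ghosal, Ghosh and van der Vaart, 2000). We ask which quantity plays this role for Bayesian inference when the model may be wrong. The question bears on two subjects.

**1. Density Estimation under Misspecification.** Grünwald and Mehta (2020; henceforth GM) separate three factors in the rate of generalized Bayes: the information complexity, the lower tail of the excess loss, and its upper tail. For convex models with bounded likelihood ratios, their central and witness conditions hold automatically, so only the first factor remains. Even then, their Proposition 11 transfers a prior-mass bound from the well-specified to the misspecified case only at the price of a square root. They suggest designing priors directly for the misspecified case. We determine, model by model, how much such a design can achieve.

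**2. The Meaning of Information Complexity.** The bounds of Zhang (2006) and GM show that small information complexity is sufficient for small risk. We show that it is also necessary. Any prior with small worst-case risk at a single sample size can be converted into one with small information complexity.

### 1.1 Overview and Main Insights

Section 2 fixes the setting, Section 6 discusses related work, and the longer proofs are in the appendices.

**Section 3: Barycentric Entropy; the Characterization.** We define the barycentric entropy $H_{\rm bar}$. Theorem 4 shows that the risk of the best prior is, up to a logarithm and a term $1/(n\eta)$,
$$\inf_{r>0}\Big\{r+\frac{H_{\rm bar}(r)}{n\eta}\Big\}.$$
Theorem 6 shows that, at a fixed learning rate, averaging over the posterior does not improve this.

**Section 4: Models with Few Vertices.** We bound $H_{\rm bar}$ using the metric entropy and the number of vertices needed to approximate the model. For all mixtures of a parametric family, some prior attains the *well-specified* minimax risk under misspecification, up to $\log^2n$.

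**Section 5: Monotone Densities; a New Exponent.** For monotone densities on $[0,1]^d$ we find $H_{\rm bar}(r)\asymp r^{-(d-1/2)}$, and we determine the risk of the best prior up to constants.

**The Resulting Picture.** Under a correct model, excess risk is quadratic near the optimum, so the prior needs only points that are *close* to it. Under a wrong model there is also a linear term, whose direction is unknown when the prior is chosen. To control all directions, the prior needs points that *surround* the optimum while staying in the model. Barycentric entropy counts these points.

**What is not covered.** We do not treat unbounded likelihood ratios, nonconvex models, priors outside the model, or learning rates tending to infinity. Our lower bounds are worst-case at each sample size. Our priors are not designed to be computationally efficient.

## 2. Setting, Preliminaries, Standing Assumptions

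Let $\mu$ be a probability measure on a standard Borel space. Unmarked integrals are with respect to $\mu$. We write $\|\cdot\|$ for the $L_2(\mu)$ norm and $\|\cdot\|_1$ for the $L_1(\mu)$ norm.

**Assumptions.** Fix $B\ge2$, $A\ge 2B$ and $\eta_0\ge1$.

1. The model $\mathcal F$ is a convex, $L_2$-compact set of densities with values in $[1/B,B]$. It has more than one element, and we use jointly measurable versions of its densities.
2. The data $Z_1,\dots,Z_n$ are i.i.d. with density $p\in\mathcal P$, the set of all densities bounded by $A$.
3. The learning rate satisfies $0<\eta\le\eta_0$, and $\beta:=n\eta\ge2$.

Our lower bounds use only the subset $\mathcal P_0\subset\mathcal P$ of densities with values in $[1/(2B),2B]$. Positive constants $c,C$ may change from line to line and, unless stated otherwise, depend only on $A,B,\eta_0$. The notation $\tilde O$ hides powers of $\log n$.

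**Risks.** Let $f_p$ maximize $\int p\log f$ over $\mathcal F$. The excess risk and its empirical version are
$$\mathcal E_p(f)=\int p\log\frac{f_p}{f},\qquad \hat L(f)=\frac1n\sum_{i=1}^n\log\frac{f_p(Z_i)}{f(Z_i)}.$$
A prior $\Pi$ on $\mathcal F$ has the generalized posterior $d\Pi_n\propto e^{-\beta\hat L}d\Pi$ and the predictive density $\bar f_n=\mathbf E_{\Pi_n}f\in\mathcal F$. Standard Bayes is the case $\eta=1$. With $\mathbf E$ denoting expectation over the data, put
$$R(\Pi,p)=\mathbf E\,\mathbf E_{\Pi_n}\mathcal E_p(f),\qquad \bar R(\Pi,p)=\mathbf E\,\mathcal E_p(\bar f_n).$$
The well-specified minimax risk over all density estimators is
$$\mathcal M_n=\inf_{\hat f}\sup_{g\in\mathcal F}\mathbf E_g\,\mathrm{KL}(g\|\hat f).$$
We write $H_1(\epsilon)$ and $H_2(\epsilon)$ for the logarithms of the $L_1$ and $L_2$ covering numbers of $\mathcal F$, with centres in $\mathcal F$.

**Elementary inequalities.** Let $\varphi(x)=x-1-\log x$, which is comparable to $(x-1)^2$ on $[B^{-2},B^2]$. For $f,g\in\mathcal F$,
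$$\int p\log\frac gf=\int\Big(\frac pg-1\Big)(g-f)+\int p\,\varphi\Big(\frac fg\Big).\tag{1}$$
First-order optimality gives $\int pf/f_p\le1$. This is GM's strong $1$-central condition, and it says that the first term on the right of (1) is nonnegative when $g=f_p$. Hence
$$\mathcal E_p(f)\ge c\|f-f_p\|^2\quad(p\in\mathcal P_0),\qquad \mathrm{KL}(g\|f)\le C\|f-g\|^2.\tag{2}$$
Also $(x^\lambda-1)/\lambda\le x-1+C(x-1)^2$ on $[B^{-2},B^2]$, uniformly in $0<\lambda\le2\eta_0$. For such $\lambda$ and all $p\in\mathcal P$, therefore,
$$\frac1\lambda\Big(\int p\,(f/f_p)^\lambda-1\Big)\le C\|f-f_p\|^2.\tag{3}$$

**Information complexity.** For a data-dependent distribution $Q\ll\Pi$, let
$$\mathrm{IC}_{n,\lambda}(Q,\Pi)=\mathbf E_Q\hat L+\frac{\mathrm{KL}(Q\|\Pi)}{\lambda n}.$$
We use three known facts. The second applies because excess losses are at most $2\log B$, so the $(2\log B,1)$-witness condition holds.

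**Proposition 1** (Zhang, 2006; GM, Lemma 5, Theorem 14 and Proposition 6). *For every $p\in\mathcal P$:*

1. *For $\lambda>0$, $\ \mathbf E\,\mathbf E_Q\big[-\frac1\lambda\log\int p(f/f_p)^\lambda\big]\le\mathbf E\,\mathrm{IC}_{n,\lambda}(Q,\Pi)$.*
2. *For $0<\lambda\le\frac12$, $\ \mathbf E\,\mathbf E_Q\mathcal E_p(f)\le(2+2\log B)\,\mathbf E\,\mathrm{IC}_{n,\lambda}(Q,\Pi)$.*
3. *$\mathrm{IC}_{n,\eta}(\Pi_n,\Pi)=-\frac1\beta\log\mathbf E_\Pi e^{-\beta\hat L}$.*

## 3. Barycentric Entropy

### 3.1 Definition and Main Result

**Definition 2 (Barycentric Entropy).** A finite set $S\subset\mathcal F$ is an *$r$-barycentric net* if for every $g\in\mathcal F$ there is a distribution $Q$ on $S$ with
$$\|\mathbf E_Qf-g\|_1+\mathbf E_Q\|f-g\|^2\le r.$$
We let $H_{\rm bar}(r)$ be the least value of $\log|S|$, and set
$$\rho(\beta)=\inf_{r>0}\Big\{r+\frac{1+H_{\rm bar}(r)}\beta\Big\}.$$

The individual points may be at distance about $\sqrt r$ from $g$, but their mean must be within $r$. Directly from the definition,
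$$H_2(\sqrt r)\le H_{\rm bar}(r)\le H_1\big(r/(1+B)\big).\tag{4}$$
The left side gives the well-specified rate. The right side reflects the square root in GM's Proposition 11. The following duality explains the definition.

**Lemma 3.** *Let $S\subset\mathcal F$ be finite.*

*(a) If $S$ is an $r$-barycentric net, then $\min_{f\in S}\mathcal E_p(f)\le Cr$ for all $p\in\mathcal P$.*

*(b) If $\min_{f\in S}\mathcal E_p(f)\le r$ for all $p\in\mathcal P_0$, then $S$ is a $Cr$-barycentric net.*

**Proof.** For (a), take $g=f_p$ and average (1) over $Q$.

For (b), fix $g\in\mathcal F$. Given a function $w$ with $|w|\le1$, put $p=g\,(1+\frac14(w-\int wg))$, which lies in $\mathcal P_0$. By (1), some $f\in S$ satisfies
$$r\ge\mathcal E_p(f)\ge\int p\log\frac gf\ge\frac14\int w(g-f)+c\|f-g\|^2.$$
The last expression is affine in $w$, and $S$ is finite. By the minimax theorem, there is one distribution $Q$ on $S$ under which its mean is at most $r$ for all $w$. Now take $w=\operatorname{sign}(g-\mathbf E_Qf)$. ∎

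**Theorem 4 (Risk of the Best Prior).**

*(a) There is a prior $\Pi^*$, depending only on $\mathcal F$ and $\eta_0$, such that for all $n$ and $\eta$,*
$$\sup_{p\in\mathcal P}R(\Pi^*,p)\le C\rho(\beta).$$

*(b) Every prior $\Pi$, possibly depending on $n$ and $\eta$, satisfies*
$$\sup_{p\in\mathcal P_0}R(\Pi,p)\ge\frac{c\,\rho(\beta)}{\log\beta}-\frac1\beta.$$

The constants do not depend on $\mathcal F$, and no growth condition on its entropy is needed.

The substance is in (b). A prior that works at one sample size need not have small information complexity, because the posterior is sensitive only to relative masses. We first move the data distribution along the segment from $f_p$ to $p$. The optimum stays fixed, and the derivative of the information complexity is controlled by the risk. We then renormalize the prior locally, which cancels the unknown complexity at $f_p$. Finally, a sample from the renormalized prior turns out to be a barycentric net.

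**Corollary 5 (Sharpness of Information Complexity).** *For $\eta\le\frac12$, let*
$$\mathcal R=\inf_\Pi\sup_{p\in\mathcal P}R(\Pi,p),\qquad \mathcal I=\inf_\Pi\sup_{p\in\mathcal P}\mathbf E\,\mathrm{IC}_{n,\eta}(\Pi_n,\Pi).$$
*Then $c\mathcal R\le\mathcal I\le C(\mathcal R+1/\beta)\log\beta$.*

**Proof.** The first inequality is Proposition 1(2). Uniform priors on barycentric nets give $\mathcal I\le C\rho(\beta)$, by Proposition 1(3) and Lemma 3(a). Now apply Theorem 4(b). ∎

### 3.2 The Predictive Density

One might hope to escape the lower bound by averaging over the posterior. At a fixed learning rate this is not possible.

**Theorem 6.** *For every prior $\Pi$ and every $p\in\mathcal P_0$,*
$$\bar R(\Pi,p)\le R(\Pi,p)\le C\bar R(\Pi,p)+C\eta^{-4}(\mathcal M_n+1/n).$$

Since $\mathcal F\subset\mathcal P_0$, we have $\mathcal M_n\le\sup_{p\in\mathcal P_0}\bar R(\Pi,p)$. Thus, with constants that also depend on $\eta$,
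$$\frac{c\,\rho(\beta)}{\log\beta}-\frac Cn\le\inf_\Pi\sup_{p\in\mathcal P}\bar R(\Pi,p)\le C\rho(\beta).$$

## 4. Models with Few Vertices

**Definition 7 (Vertex Entropy).** Let $V(r)$ be the least value of $\log|D|$ over finite $D\subset\mathcal F$ whose convex hull is within $L_1$-distance $r$ of every $g\in\mathcal F$.

Clearly $H_{\rm bar}(r)\ge\max\{H_2(\sqrt r),V(r)\}$. In the other direction, the product of the two entropies is nearly sufficient.

**Theorem 8.** *For $0<r,\epsilon\le\frac12$,*
$$H_{\rm bar}\big(C(r+\epsilon^2V(r))\big)\le C\Big(H_2(\epsilon)+\log\frac1\epsilon\Big)\Big(V(r)+\log\frac1r\Big).$$

**Corollary 9 (Mixture Models).** *Suppose that $V(r)\le v\log(1/r)$ for $r\le\frac12$. Then standard Bayes with the prior $\Pi^*$ satisfies*
$$\sup_{p\in\mathcal P}R(\Pi^*,p)\le C_v\,(\mathcal M_n+1/n)\log^2n.$$

The hypothesis holds if $\mathcal F$ is the closed convex hull of a family that is Hölder continuous in $L_1$ in a bounded Euclidean parameter. The left side allows misspecification, while $\mathcal M_n$ is the best risk of any estimator when the model is known to be correct.

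**Example 1 (Monotone Densities on an Interval).** Let $\mathcal F$ consist of all mixtures of the densities $(1+\mathbf 1_{[t,1]})/(2-t)$ on $[0,1]$. Here $H_1(\epsilon)\asymp H_2(\epsilon)\asymp1/\epsilon$ and $\mathcal M_n\asymp n^{-2/3}$. The right side of (4) gives only $n^{-1/2}$, whereas Corollary 9 gives $\tilde O(n^{-2/3})$. □

## 5. Multivariate Monotone Densities

Example 1 does not extend to higher dimensions. Let $\mu$ be Lebesgue measure on $[0,1]^d$ and
$$\mathcal F_d=\Big\{\frac{1+\gamma}{\int(1+\gamma)}:\ \gamma:[0,1]^d\to[0,1]\text{ is nondecreasing in each coordinate}\Big\}.$$
These are the monotone densities whose maximum is at most twice their minimum. The model satisfies our assumptions with $B=2$.

**Theorem 10.** *Let $d\ge2$, and allow constants to depend on $d$. For $\mathcal F_d$ we have $H_{\rm bar}(r)\asymp r^{-(d-1/2)}$ as $r\to0$, and*
$$\inf_\Pi\sup_{p\in\mathcal P}R(\Pi,p)\asymp(n\eta)^{-2/(2d+1)}.$$
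*For fixed $\eta$ and $n\to\infty$, the same order holds for $\bar R$.*

**Example 2 (Comparison with Metric Entropy).** By Gao and Wellner (2007), the two sides of (4) have orders $r^{-(d-1)}$ and $r^{-d}$, up to logarithms when $d=2$. The barycentric entropy is their geometric mean. It is also polynomially larger than $V(r)$, which is $O(r^{-(d-1)})$ by the grid construction in Appendix C.1. So none of these three entropies gives the Bayesian rate. □

**Example 3 (Comparison with Maximum Likelihood).** By the layer-cake formula, the excess risk of maximum likelihood over $\mathcal F_d$ is at most $C\sup_U|P_n(U)-P(U)|$. Here $P_n$ is the empirical measure and $U$ ranges over increasing sets. This supremum has expectation $\tilde O(n^{-1/d})$ by bracketing (see Dudley, 1982; Han, 2021). In the plane, maximum likelihood thus attains $\tilde O(n^{-1/2})$, while the best Bayesian rate is $n^{-2/5}$. □

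## 6. Discussion & Open Questions

**Upper bounds.** Kleijn and van der Vaart (2006), Zhang (2006), Bhattacharya, Pati and Yang (2019) and GM give sufficient conditions on a given prior. Theorem 4 adds a matching necessary condition and identifies the optimum over priors. The closest characterization is that of Shrotriya and Neykov (2022), for the same class of convex models in the well-specified case. We use their observation that convexity makes local entropy monotone.

**Lower bounds.** Cesa-Bianchi and Lugosi (2001) and Rakhlin, Sridharan and Tsybakov (2017) exhibit suboptimality of particular weighted-average and net-based procedures. Ryabko (2016) constructs a class of non-i.i.d. predictors on which every Bayes mixture has suboptimal regret. These results do not determine the best Bayesian rate for a given model. The counting step in Theorem 10 resembles packing arguments in differential privacy (Hardt and Talwar, 2010).

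**Origins of the techniques.** Using unbiased random representers to remove a linear term goes back to Maurey (Pisier, 1981). It appears in likelihood settings in Li (1999) and Barron, Huang, Li and Luo (2008). Our converse shows that such representers are implicit in every successful prior.

The proof of Theorem 8 uses Beck's (1981) pigeonhole method. Reis and Rothvoss (2022) connect discrepancy with sparse convex combinations, and Siegel and Xu (2022) obtain sparse linear combinations at the entropy rate. The light-tailed prior in Theorem 4(a) follows Barron and Cover (1991), and localized priors are due to Catoni (2007). The link between posterior variance and the generalization gap, used for Theorem 6, is familiar from Watanabe (2010).

**Open questions.** Theorem 10 has no logarithmic gap, and we do not know a geometric quantity that removes the gap in Theorem 4 in general. It would also be desirable to replace bounded likelihood ratios by the witness condition. Finally, we do not know whether a computationally tractable prior attains the rate of Theorem 10.

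## Appendix A. Proofs for Section 3

### A.1 Proof of Theorem 4(a)

For integers $j\ge1$ let $r_j=\inf\{r:H_{\rm bar}(r)\le j\}$. This is positive because $\mathcal F$ contains a segment. Choose a $2r_j$-barycentric net $S_j$ with at most $e^j$ points. Put
$$q=\sum_{j\ge1}2^{-j}\,\mathrm{Unif}(S_j),\qquad\kappa=2\eta_0,\qquad\Pi^*(f)\propto q(f)^\kappa.$$
The posterior is $\Pi_n(f)=q(f)^\kappa e^{-\beta\hat L(f)}/W$, where $W$ normalizes. Since $\Pi_n(f)^\kappa\le\Pi_n(f)$,
$$\kappa\log\frac{\Pi_n(f)}{q(f)}\le-\beta\hat L(f)-\log W.$$
Also $2/n\le\kappa/\beta$. For every $f_0\in S_j$, therefore,
$$\mathrm{IC}_{n,1/2}(\Pi_n,q)\le\mathbf E_{\Pi_n}\hat L+\frac\kappa\beta\mathrm{KL}(\Pi_n\|q)\le-\frac{\log W}\beta\le\hat L(f_0)+\frac{2\kappa j}\beta.$$
Choose $f_0$ by Lemma 3(a) and apply Proposition 1(2). This gives $R(\Pi^*,p)\le C(r_j+j/\beta)$ for every $j$. Given $r$, take $j=1+\lfloor H_{\rm bar}(r)\rfloor$, so that $r_j\le r$. ∎

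### A.2 Three Lemmas

Write $\mathcal B(h,\delta)=\{f\in\mathcal F:\|f-h\|\le\delta\}$ for $h\in\mathcal F$. Say that $\mathcal F$ has *local entropy at most $J$ at scale $\delta$* if no ball $\mathcal B(h,2\delta)$ contains more than $e^J$ points at mutual distances greater than $\delta$.

**Lemma 11 (Covering).**

*(a) If the local entropy at scale $\delta$ is at most $J$, then every $\mathcal B(h,2^j\delta)$ is covered by at most $e^{jJ}$ balls $\mathcal B(\cdot,\delta)$. In particular, $H_2(\delta)\le CJ\log(2+1/\delta)$.*

*(b) Let $\delta_n^2=32B(\mathcal M_n+1/n)$. The local entropy at scale $\delta_n$ is at most $Cn\delta_n^2$.*

**Proof.** (a) For $\epsilon\ge\delta$, the map $f\mapsto h+(\delta/\epsilon)(f-h)$ sends $\mathcal F$ into itself. Hence the local entropy at scale $\epsilon$ is also at most $J$. A maximal separated set is a cover, so we can halve the radius $j$ times at a cost of $e^J$ each time.

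(b) Take an estimator with worst-case risk at most $\mathcal M_n+1/n$, and $M$ points of $\mathcal B(h,2\delta_n)$ at mutual distances greater than $\delta_n$. Their square roots are more than $\delta_n/(2\sqrt B)$ apart, and $\mathrm{KL}(g\|\hat f)\ge\|g^{1/2}-\hat f^{1/2}\|^2$. By Markov's inequality, the nearest square root identifies the true point with probability at least $\frac12$. Fano's inequality and (2) give $\log M\le Cn\delta_n^2+2\log2\le Cn\delta_n^2$. ∎

Now fix a prior $\Pi$. Let $I(p)=\mathbf E\,\mathrm{IC}_{n,\eta}(\Pi_n,\Pi)$ when the data have density $p$.

**Lemma 12 (Interpolation).** *Let $p\in\mathcal P_0$, $g=f_p$ and $p_t=(1-t)g+tp$. Then*
$$\frac d{dt}I(p_t)=\mathbf E_{p_t}\int m\,(p-g),\qquad m(z)=-\frac1\eta\log\mathbf E_{\Pi_{n-1}}\Big(\frac{f(z)}{g(z)}\Big)^\eta.\tag{5}$$
*If $\sup_{p'\in\mathcal P_0}R(\Pi,p')\le r\le1$, then $I(p)-I(g)\le Cr\log(e/r)$.*

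**Proof.** The density $g$ is optimal under both $g$ and $p$, hence under $p_t\in\mathcal P_0$. By (2) it is the unique optimum. By Proposition 1(3), $I(p_t)$ is thus the mean under $p_t$ of the fixed, bounded, symmetric function
$$F(z_1,\dots,z_n)=-\frac1\beta\log\mathbf E_\Pi\prod_{i=1}^n\Big(\frac{f(z_i)}{g(z_i)}\Big)^\eta.$$
Differentiating the product measure gives $n$ equal terms. Moreover, $nF$ is $m(z_n)$ plus a function of the first $n-1$ observations. Since $\int(p-g)=0$, this proves (5).

As $|m|\le2\log B$, the derivative is at most $C$. For a second bound, use $t(p-g)=p_t-g$. Jensen's inequality gives
$$\int mp_t\le\mathbf E_{\Pi_{n-1}}\mathcal E_{p_t}(f).$$
The inequality $\log x\le x-1$, then (3) with data density $g$, and then (2) give
$$-\int mg\le C\,\mathbf E_{\Pi_{n-1}}\|f-g\|^2\le C\,\mathbf E_{\Pi_{n-1}}\mathcal E_{p_t}(f).$$
Finally, $d\Pi_{n-1}/d\Pi_n\le B^{2\eta_0}$ and $\mathcal E_{p_t}\ge0$. So the derivative is at most $CR(\Pi,p_t)/t\le Cr/t$. Integrate $C\min\{1,r/t\}$ over $[0,1]$. ∎

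By (2), fix a constant $a$ with $\mathrm{KL}(g\|f)\le\frac a2\|f-g\|^2$ on $\mathcal F$. For $h\in\mathcal F$, define the probability measure
$$d\Pi^h=W_h^{-1}e^{-a\beta\|f-h\|^2}d\Pi.$$

**Lemma 13 (Localization).** *Let $p\in\mathcal P_0$, $g=f_p$, $r>0$ and $R(\Pi,p)\le r$. For every $h\in\mathcal F$,*
$$\Pi^h(\mathcal E_p\le2r)\ge\tfrac14\exp\Big(-C\beta\big[(I(p)-I(g))_++r+\|g-h\|^2\big]\Big).$$

**Proof.** Let $K=\mathbf E_p\mathrm{KL}(\Pi_n\|\Pi^h)$. It is finite because the log density ratio is bounded. By the definitions,
$$K=\beta I(p)-\beta\,\mathbf E\,\mathbf E_{\Pi_n}\hat L+a\beta\,\mathbf E\,\mathbf E_{\Pi_n}\|f-h\|^2+\log W_h.\tag{6}$$
We bound the last three terms, starting from the right. Proposition 1(3) and Jensen's inequality give
$$\beta I(g)\le-\log\mathbf E_\Pi e^{-\beta\,\mathrm{KL}(g\|f)}\le-\log W_h+a\beta\|g-h\|^2.$$
By (2), $\mathbf E\,\mathbf E_{\Pi_n}\|f-h\|^2\le Cr+2\|g-h\|^2$. Proposition 1(1), with prior $\Pi^h$ and $\lambda=2\eta_0$, together with (3) and (2), gives
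$$-\beta\,\mathbf E\,\mathbf E_{\Pi_n}\hat L\le K/2+C\beta r.$$
Substituting in (6) yields
$$K\le2\beta\big(I(p)-I(g)\big)+C\beta\big(r+\|g-h\|^2\big).$$

The averaged posterior $\mathbf E\Pi_n$ gives mass at least $\frac12$ to $\{\mathcal E_p\le2r\}$, by Markov's inequality. Its divergence from $\Pi^h$ is at most $K$, by convexity. Data processing now gives
$$K\ge\tfrac12\log\frac1{\Pi^h(\mathcal E_p\le2r)}-\log2.\qquad∎$$

### A.3 Proof of Theorem 4(b)

Put $r=\max\{1/\beta,\sup_{p\in\mathcal P_0}R(\Pi,p)\}$. It suffices to show $\rho(\beta)\le Cr\log\beta$. Since always $\rho(\beta)\le C$, we may assume $r\le1$.

*Step 1: metric entropy.* By (2), choose $\delta=C\sqrt r\ge\sqrt r$ so that $\{\mathcal E_g\le2r\}\subset\mathcal B(g,\delta/2)$ for every $g\in\mathcal F$. For points $g\in\mathcal B(h,2\delta)$ at mutual distances greater than $\delta$, these sets are disjoint. Each has $\Pi^h$-mass at least $e^{-C\beta r}$, by Lemma 13 with $p=g$ and because $\beta r\ge1$. So the local entropy at scale $\delta$ is at most $C\beta r$. Lemma 11(a) gives $H_2(\delta)\le C\beta r\log\beta$.

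*Step 2: a renormalized prior.* Let $\Pi'$ be the uniform mixture of the $\Pi^h$ over the points $h$ of a minimal $\delta$-net. For $p\in\mathcal P_0$, apply Lemmas 12 and 13 with $h$ a net point nearest to $f_p$. This gives
$$\Pi'(\mathcal E_p\le2r)\ge e^{-T}\quad\text{for all }p\in\mathcal P_0,\qquad T=C\beta r\log\beta.$$

*Step 3: a finite set.* Draw $f_1,\dots,f_N$ independently from $\Pi'$. Let $\psi_p=(3r-\mathcal E_p)_+$, so that $\mathbf E_{\Pi'}\psi_p\ge re^{-T}$. With independent random signs $\varepsilon_i$, symmetrization and the contraction inequality give
$$\mathbf E\sup_{p\in\mathcal P_0}\Big(\mathbf E_{\Pi'}\psi_p-\frac1N\sum_i\psi_p(f_i)\Big)\le2\,\mathbf E\sup_{p\in\mathcal P_0}\frac1N\sum_i\varepsilon_i\,\mathcal E_p(f_i).$$
We have $\mathcal E_p(f)=\int p\log f_p-\int p\log f$, with $|\int p\log f_p|\le\log B$ and $\|p\|\le2B$. So the right side is at most
$$2\log B\ \mathbf E\Big|\frac1N\sum_i\varepsilon_i\Big|+4B\,\mathbf E\Big\|\frac1N\sum_i\varepsilon_i\log f_i\Big\|\le\frac C{\sqrt N}.$$
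Take $N=\lceil(2Ce^T/r)^2\rceil$. Then some realization has $\sum_i\psi_p(f_i)>0$ for all $p\in\mathcal P_0$ simultaneously, that is, $\min_i\mathcal E_p(f_i)<3r$. By Lemma 3(b),
$$H_{\rm bar}(Cr)\le\log N\le C\beta r\log\beta.$$
Hence $\rho(\beta)\le Cr\log\beta$. ∎

### A.4 Proof of Theorem 6

The first inequality is Jensen's. For the second, put $g=f_p$, $\delta=\delta_n$, and
$$S=\mathbf E\,\mathbf E_{\Pi_n}\|f-\bar f_n\|^2,\qquad T=\mathbf E\,\mathbf E_{\Pi_n}\|f-g\|^2.$$
Averaging (1), with $\bar f_n$ in place of $g$, gives $R\le\bar R+CS$. By (2), $T\le S+C\bar R$. We bound $S$ by estimating a generalization gap from both sides.

For $j\ge1$, Lemma 11 provides a $\delta$-net $N_j\subset\mathcal F$ of $\mathcal B(g,2^j\delta)$ with $\log|N_j|\le Cjn\delta^2$. Given $f$, take the least $j\ge1$ with $\|f-g\|\le2^j\delta$, and let $\pi f$ be a nearest point of $N_j$. Then $j\le1+\|f-g\|/\delta$. With $q=\sum_j2^{-j}\mathrm{Unif}(N_j)$, it follows that
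$$\|\pi f-f\|\le\delta,\qquad\log\frac1{q(\pi f)}\le Cn\big(\delta^2+\delta\|f-g\|\big).$$
Define
$$G=\mathbf E\,\mathbf E_{\Pi_n}\Big[\frac1n\sum_i\log\frac{\pi f}g(Z_i)-\int p\log\frac{\pi f}g\Big].$$

*Upper bound.* For fixed $f$, the variable $X=\log(\pi f/g)(Z)$ is bounded. Thus $\log\mathbf Ee^{\lambda(X-\mathbf EX)}\le C\lambda^2\|\pi f-g\|^2$ for $0<\lambda\le1$. The Donsker–Varadhan inequality with reference measure $q$ gives
$$G\le C\lambda(T+\delta^2)+\frac C\lambda\big(\delta^2+\delta\sqrt T\big)\le C\lambda T+\frac{C\delta^2}{\lambda^3}.\tag{7}$$

*Lower bound.* Let $Z'$ be a new independent observation, and put $\Delta(f)=\log f(Z_n)-\log f(Z')$. Let $Q_0$ be the posterior with $Z_n$ replaced by $Z'$. Define $dQ_t\propto e^{t\Delta}dQ_0$, so that $Q_\eta=\Pi_n$.

By symmetry in the observations, $G=\mathbf E\,\mathbf E_{Q_\eta}\Delta(\pi f)$. Exchanging $Z_n$ and $Z'$ gives $G=-\mathbf E\,\mathbf E_{Q_0}\Delta(\pi f)$. Therefore
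$$\begin{aligned}2G&=\mathbf E\int_0^\eta\mathrm{Cov}_{Q_t}\big(\Delta(f),\Delta(\pi f)\big)\,dt\\&\ge\frac12\,\mathbf E\int_0^\eta\Big(\mathrm{Var}_{Q_t}\Delta-\mathbf E_{Q_t}\big(\Delta(f)-\Delta(\pi f)\big)^2\Big)dt.\end{aligned}\tag{8}$$
For fixed $f,f'\in\mathcal F$,
$$\mathbf E\big(\Delta(f)-\Delta(f')\big)^2=2\,\mathrm{Var}_p\log(f/f')\asymp\|f-f'\|^2.\tag{9}$$
For the lower estimate in (9), let $b=\int p\log(f/f')$. The variance is at least $c\|f-e^bf'\|^2$. Also $|1-e^b|=|\int(f-e^bf')|\le\|f-e^bf'\|$, so $\|f-f'\|\le(1+B)\|f-e^bf'\|$.

Every $Q_t$ with $0\le t\le\eta$ has density between $c$ and $C$ with respect to $\Pi_{n-1}$, which is independent of $(Z_n,Z')$. Write the variance in (8) as half the mean squared difference of two independent draws. Pass to $\Pi_{n-1}$ in both terms, apply (9), and pass back to $\Pi_n$. The result is
$$G\ge\eta\,(cS-C\delta^2).$$
Combine this with (7) and $T\le S+C\bar R$, taking $\lambda$ to be a sufficiently small constant multiple of $\eta$. We obtain $S\le C\bar R+C\delta^2/\eta^4$, which proves the theorem. ∎

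## Appendix B. Proofs for Section 4

**Lemma 14.** *Let $0<\epsilon\le\frac12$ and $k=\lceil C_0(H_2(\epsilon)+\log(1/\epsilon))\rceil$, for a sufficiently large absolute constant $C_0$. Let $g$ be a mixture of $M\ge k$ members of $\mathcal F$ with positive weights. There is a random mixture $g'$ of at most $11M/12$ of them with $\mathbf Eg'=g$ and $\|g'-g\|\le C\epsilon$.*

**Proof.** Write $g=\sum_iw_iv_i$ and form $M'=\lfloor M/2\rfloor$ disjoint pairs of indices. A word $\chi\in\{0,1\}^{M'}$ selects one index from each pair. Let $u_\chi$ be the sum of the selected terms $w_iv_i$. Then $u_\chi=t_\chi h_\chi$ with $t_\chi\in(0,1)$ and $h_\chi\in\mathcal F$.

By the Varshamov–Gilbert bound, there are at least $e^{M'/8}$ words at mutual Hamming distance at least $M'/4$. For large $C_0$, this number exceeds $e^{H_2(\epsilon)}\lceil1/\epsilon\rceil$. So two of these words satisfy $\|h_\chi-h_{\chi'}\|\le2\epsilon$ and $|t_\chi-t_{\chi'}|\le\epsilon$.

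Put $u=u_\chi-u_{\chi'}$ and $\theta=\int u$, so that $\|u\|\le(2+B)\epsilon$ and $|\theta|\le\epsilon$. Let
$$g'=\frac{g\pm u}{1\pm\theta}\quad\text{with probability }\frac{1\pm\theta}2.$$
In both cases the weights are nonnegative and sum to one, and at least $M'/4\ge M/12$ of them vanish. The mean is $g$, and $\|g'-g\|\le2\|u-\theta g\|\le C\epsilon$. ∎

**Proof of Theorem 8.** Let $D$ attain $V(r)$. Given $g\in\mathcal F$, choose $g_0\in\operatorname{conv}D$ with $\|g-g_0\|_1\le r$, so that $\|g-g_0\|^2\le Br$.

Apply Lemma 14 repeatedly, starting from $g_0$, until fewer than $k$ components remain. This takes at most $V(r)/\log(12/11)$ steps. The iterates form a martingale, so the final mixture $f$ satisfies $\mathbf Ef=g_0$ and $\mathbf E\|f-g_0\|^2\le C\epsilon^2V(r)$.

Round its weights to a fixed $\ell_1$-net of radius $r$ in the simplex on $k$ points, of size at most $(3/r)^k$. This moves $f$ by at most $Br$ uniformly. Over all $g$, there are at most $|D|^k(3/r)^k$ possible outcomes, and they form the required barycentric net. ∎

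**Proof of Corollary 9.** If $\delta_n>\frac12$, the claim follows because the risk is bounded. Otherwise, Lemma 11 gives $H_2(\delta_n)\le Cn\delta_n^2\log n$. Theorem 8 with $r=1/n$ and $\epsilon=\delta_n$ yields
$$H_{\rm bar}(C_v\delta_n^2\log n)\le C_vn\delta_n^2\log^2n.$$
Hence $\rho(n)\le C_v\delta_n^2\log^2n$, and Theorem 4(a) applies. ∎

## Appendix C. Proof of Theorem 10

Constants in this appendix may depend on $d$.

### C.1 Upper Bounds

Let $r\le1$, $N=\lceil1/r\rceil$ and $k=\lceil r^{-1/2}\rceil$. Given $\gamma$, let $\gamma'$ be its average over the cells of the grid of mesh $1/N$. It is monotone and has the same integral. Averaging one coordinate at a time shows that $\|\gamma-\gamma'\|_1\le d/N$.

For $U$ uniform on $[0,1)$, the function $\gamma_U=\lfloor k\gamma'+U\rfloor/k$ is monotone and $[0,1]$-valued. It has mean $\gamma'$ and is uniformly within $1/k$ of $\gamma'$. Put $z_U=\int(1+\gamma_U)$, and reweight the law of $U$ by $z_U/\mathbf Ez_U$. Then $f=(1+\gamma_U)/z_U\in\mathcal F_d$ has mean exactly $(1+\gamma')/\int(1+\gamma')$, and is uniformly within $C/k$ of that mean. The possible outcomes therefore form a $Cr$-barycentric net.

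Each outcome is determined by $k$ increasing unions of grid cells. Such a union is determined by $N^{d-2}$ planar sections, each bounded by one of at most $4^N$ lattice paths. Thus
$$H_{\rm bar}(Cr)\le kN^{d-1}\log4\le Cr^{-(d-1/2)}.$$
Theorem 4(a) gives the upper bound on the risk.

### C.2 A Family of Staircases

Let $N$ be large and $\tau=1/N$. Write $x=(y,z)\in[0,1]^{d-1}\times[0,1]$ and $t(x)=z+\sum_ly_l$. Partition $[0,1]^{d-1}$ into cubes $Q_i$ of side $\tau$. Let $Q_i^\circ$ be the concentric cube of side $\tau/2$. On $Q_i$ put
$$\psi(y)=\min\{\tau/4,\ \mathrm{dist}_\infty(y,\partial Q_i)\},$$
so that $\psi=\tau/4$ on $Q_i^\circ$. For an array of signs $\sigma=(\sigma_{ij})$ and $y\in Q_i$, define
$$\gamma_\sigma(x)=\frac1{dN}\sum_{j=0}^{dN-1}\mathbf 1\big\{t(x)\ge(j+\tfrac12)\tau+\sigma_{ij}\psi(y)\big\}.$$
For each $j$, the function equal to $\sigma_{ij}\psi$ on $Q_i$ is $1$-Lipschitz in every coordinate. So $\gamma_\sigma$ is monotone. Let $g_\sigma\in\mathcal F_d$ be the corresponding density. With $g_0=\frac23(1+t/d)\in\mathcal F_d$, we have $\|g_\sigma-g_0\|_\infty\le C\tau$.

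Let $\omega_\sigma(y,z)$ be the distance from $z$ to the set consisting of $0$, $1$ and the jump points of $g_\sigma(y,\cdot)$. Then $0\le\omega_\sigma\le\tau$, and $w_\sigma=\partial_z\omega_\sigma$ satisfies $|w_\sigma|\le1$. For $f\in\mathcal F_d$, let $\nu_f=\partial_zf$, a nonnegative measure. Integration by parts in $z$ gives
$$\int w_\sigma f=-\int\omega_\sigma\,d\nu_f,\qquad\int w_\sigma g_\sigma=0.$$
Hence $p_\sigma=g_\sigma(1+w_\sigma/2)$ belongs to $\mathcal P_0$. By (1), its optimum is $g_\sigma$, and
$$\mathcal E_{p_\sigma}(f)\ge\frac12\int\omega_\sigma\,d\nu_f+c\|f-g_\sigma\|^2.\tag{10}$$
The first term forces a good $f$ to rise near the jumps of $g_\sigma$. The second forces it to rise in many different places.

**Lemma 15.** *There is $c_1>0$ such that, for all large $N$, every $f\in\mathcal F_d$ and uniformly random $\sigma$,*
$$\Pr_\sigma\big(\mathcal E_{p_\sigma}(f)\le c_1\tau\big)\le\exp(-c_1N^{d-1/2}).$$

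**Proof.** Let $\ell=\lceil\sqrt N\rceil\tau$. A *block* is a subset of $\mathbb R^d$ of the form
$$\{x:\ y\in Q_i^\circ,\ b\ell\le t(x)<(b+1)\ell\},\qquad b\in\mathbb Z,$$
that lies in $\{\tau\le z\le1-\tau\}$. Its base has volume $\alpha=(\tau/2)^{d-1}$. For large $N$, the number $M$ of blocks is at least $N^{d-1}/(2\ell)$. Thus
$$M\ge cN^{d-1/2},\qquad M\alpha\ell\ge2^{-d}.$$
Let $s=2/(3d)$ be the slope of $g_0$ in $z$. Call a block $K$ *light* if $\nu_f(K)<\alpha s\ell/8$, and *heavy* otherwise. This classification does not depend on $\sigma$.

*Case 1: at least half the blocks are light.* By Markov's inequality, on at least half the vertical segments of a light block, $f$ increases by less than $s\ell/4$. On such a segment, $e=g_0-f$ satisfies $e(z+\ell/2)-e(z)\ge s\ell/4$ for almost every $z$ in the lower half. The integral of $e^2$ along the segment is therefore at least $s^2\ell^3/64$. Summing over light blocks,
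$$\|f-g_0\|^2\ge\frac M2\cdot\frac\alpha2\cdot\frac{s^2\ell^3}{64}\ge c\ell^2\ge c\tau.$$
Since $\|g_\sigma-g_0\|\le C\tau$, inequality (10) gives $\mathcal E_{p_\sigma}(f)\ge c\tau$ for every $\sigma$, once $N$ is large.

*Case 2: more than half the blocks are heavy.* Consider a point of a block over $Q_i^\circ$ with $j\tau\le t<(j+1)\tau$. The endpoints of its vertical line, and all jumps other than the $j$-th, are at distance at least $\tau/4$. Hence
$$\omega_\sigma\ge\tilde\omega_\sigma:=\min\Big\{\frac\tau4,\ \Big|t-\Big(j+\frac12+\frac{\sigma_{ij}}4\Big)\tau\Big|\Big\}.$$
The two possible positions of the $j$-th jump are $\tau/2$ apart, so $\tilde\omega_\sigma+\tilde\omega_{-\sigma}\ge\tau/4$. By symmetry,
$$\Pr_\sigma\Big(\int_K\tilde\omega_\sigma\,d\nu_f\ge\frac\tau8\,\nu_f(K)\Big)\ge\frac12.$$
Different blocks involve disjoint sets of signs, so these events are independent. By Hoeffding's inequality, with probability at least $1-e^{-M/16}$ they occur for at least $M/8$ heavy blocks. In that event,
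$$\int\omega_\sigma\,d\nu_f\ge\frac M8\cdot\frac\tau8\cdot\frac{\alpha s\ell}8\ge c\tau.$$
Apply (10), and take $c_1$ smaller than the constants obtained in both cases. ∎

### C.3 Lower Bounds

*Entropy.* Let $S$ be an $r$-barycentric net. By Lemma 3(a), for each $\sigma$ it contains an $f$ with $\mathcal E_{p_\sigma}(f)\le Cr$. Take $N=\lfloor c_1/(Cr)\rfloor$. For small $r$, Lemma 15 and a union bound give
$$\log|S|\ge c_1N^{d-1/2}\ge cr^{-(d-1/2)}.$$

*Risk.* Suppose that a prior satisfies $R(\Pi,p_\sigma)\le c_1\tau/2$ for all $\sigma$. In (5), the function
$$m=\log g_\sigma-\frac1\eta\log\mathbf E_{\Pi_{n-1}}f^\eta$$
is a difference of two monotone functions bounded in absolute value by $\log2$. So $mg_\sigma$ has variation at most $C$ along vertical lines. Integration by parts gives
$$\Big|\int m\,(p_\sigma-g_\sigma)\Big|=\frac12\Big|\int mg_\sigma w_\sigma\Big|\le C\|\omega_\sigma\|_\infty\le C\tau.$$
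Hence $I(p_\sigma)-I(g_\sigma)\le C\tau$, with no logarithmic factor. Lemma 13 with $h=g_0$ now gives, for every $\sigma$,
$$\Pi^{g_0}\big(\mathcal E_{p_\sigma}\le c_1\tau\big)\ge\tfrac14e^{-C\beta\tau}.$$
Average over $\sigma$ and use Lemma 15 to obtain
$$c_1N^{d-1/2}\le C\beta/N+\log4.$$
This fails for $N=\lceil C'\beta^{2/(2d+1)}\rceil$ with $C'$ sufficiently large. Every prior therefore has
$$\sup_{p\in\mathcal P_0}R(\Pi,p)\ge\frac{c_1}{2N}\ge c\,\beta^{-2/(2d+1)}.$$

*Predictive density.* By Theorem 6 and the remark after it,
$$\sup_{p\in\mathcal P_0}R(\Pi,p)\le C\eta^{-4}\Big(\sup_{p\in\mathcal P_0}\bar R(\Pi,p)+\frac1n\Big).$$
For fixed $\eta$ and large $n$, the lower bound thus transfers to $\bar R$. The upper bound follows from $\bar R\le R$. ∎
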